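# ON THE ROBUSTNESS OF RECURSIVE OPTIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive optimizer for a class of recursive functions turns every program for a member of the class into an equivalent program that is fastest almost everywhere, modulo a recursive factor. Zeugmann (1988) found optimizers for classes of arbitrarily complex functions. These functions contain their own programs, and a simple recoding can destroy the optimizability. We show that this fragility can be avoided. In every Blum complexity measure there is a class of arbitrarily complex predicates whose image under every total effective operator has an optimizer, with a factor depending on the operator. For general recursive operators the optimizer can be computed from the operator. Moreover, fastest programs can be finitely identified from examples for all functions in the image except at most one. Thus the analogue of Bārzdiņš' conjecture for optimizers is false. We also show that a single algorithm optimizes all functions having a compression index for a given operator, provided it receives an upper bound on such an index.

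## 1. Introduction

The automatic synthesis of fast programs is a common concern of inductive inference and abstract complexity theory. Some recursive functions have no fastest program, even modulo a given operator (cf. [4, 13]). Alton [1] proved that, where fastest programs do exist, they cannot in general be computed from arbitrary ones. Zeugmann [16] sharpened this result. He also showed that certain classes of arbitrarily complex functions do have optimizers.

His examples of unbounded complexity are self-describing. The principal one is

$$\{f \mid f \text{ is recursive},\ \varphi_{f(0)}=f,\ \Phi_{f(0)}(x)\le f(x+1)\text{ for all }x\}.$$

Replace each $f$ by $\lambda x[f(x+1)\bmod 2]$. By the Recursion Theorem the result is the class of all recursive predicates, which has no optimizer at all. So one may ask whether the optimization of arbitrarily complex functions always depends on how the functions are coded.

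Bārzdiņš raised the same objection to self-referential examples in learning. He conjectured that a class which stays learnable under all effective transformations is contained in a recursively enumerable class of recursive functions, and hence has bounded complexity. Zeugmann [15] confirmed versions of the conjecture for finite and for reliable identification. Fulk [7] refuted it for identification in the limit, and a theory of robust learning has developed since (cf. [5, 9, 10]). These results concern the correctness of the inferred programs and do not provide optimizers. For instance, the functions that vanish almost everywhere are robustly learnable, yet they have no optimizer [16, Theorem 3.1].

Our main result is that the corresponding conjecture for optimizers is false. We construct one class of arbitrarily complex predicates all of whose images under total effective operators have optimizers. The factor depends on the operator, but not on the function. In particular, no operator can produce arbitrarily large speed-ups from this class. Apart from at most one function per image, the fastest programs can even be found from finitely many examples.

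The optimizers work with a finite set of candidates and use the given program only to discard candidates. They answer as soon as the remaining ones agree. The same method optimizes every function with a compression index, given a bound on that index. Unlike the universal algorithms of Levin [11] and Hutter [8], it needs neither a verifier nor formal proofs. It does need the bound.

Several ingredients have earlier sources. Answering only upon unanimity is familiar from learning without errors (cf. [12]), and bounds on indices were used as additional information in [6]. Lemma 5.3 is a version of the argument behind the Blums' a posteriori inference [3]. Lemma 5.4 combines the diagonalization of the Compression Theorem [4] with the long gaps of super sparse sets [2]. From [7, 9] comes the idea of letting a class accumulate at the zero function and examining where an image first departs from the image of that function.

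Section 2 fixes the terminology. Section 3 treats compression indices, and Section 4 treats robustness. The proofs are collected in Section 5.

## 2. Basic definitions and notations

We mostly follow [14, 16]. The partial recursive and the recursive functions of one variable form the classes $P$ and $R$. Those of two variables form $P^2$ and $R^2$, and $R_{\{0,1\}}$ is the class of recursive predicates. A total function $\alpha$ is identified with its sequence of values, and $\alpha[s]$ is its initial segment of length $s$. "Almost all" and "a.e." allow finitely many exceptions, and $\subset$ denotes proper inclusion.

Throughout, $(\varphi,\Phi)$ is an arbitrary complexity measure [4]. Thus $\varphi$ is an acceptable numbering, $\Phi_i$ has the same domain as $\varphi_i$, and "$\Phi_i(x)\le s$" is decidable.

For $t\in R$, a function $f\in R$ is *$t$-complex* if $\Phi_j(x)>t(x)$ a.e. for every program $j$ of $f$. NUM is the family of subclasses of recursively enumerable classes of recursive functions. As is well known, $U\in\mathrm{NUM}$ iff there is a $t\in R$ such that each $f\in U$ has a program $i$ with $\Phi_i(x)\le t(x)$ a.e.

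GRO is the set of general recursive operators, that is, of recursive operators taking total functions to total functions. TEO is the larger set of effective operators on $P$ that take $R$ into $R$. We use $\mathcal O$ for operators serving as factors and $\Theta$ for operators transforming a class. A function $h\in R^2$ also stands for the operator $\mathcal O(t,x)=h(x,t(x))$. An assertion holds for all *sufficiently large* $\mathcal O$ if, for some $h\in R^2$, it holds for every $\mathcal O\in\mathrm{TEO}$ with $\mathcal O(t,x)\ge h(x,t(x))$ for all $t\in R$ and all $x$.

**Definition 2.1** (cf. [1, 3, 16]). Let $\mathcal O\in\mathrm{TEO}$ and $\varphi_i=f\in R$.

(A) The program $i$ is *$\mathcal O$-optimal* if $\Phi_i(x)\le\mathcal O(\Phi_j,x)$ a.e. for every program $j$ of $f$.

(B) It is an *$\mathcal O$-compression index* if $\Phi_i(x)\le\mathcal O(\Phi_j,\max\{i,j,x\})$ for all $x$ and every program $j$ of $f$. In this case $f$ is called *$\mathcal O$-compressed*.

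Every $\mathcal O$-compression index is $\mathcal O$-optimal.

**Definition 2.2.** Let $U\subseteq R$ and $\mathcal O\in\mathrm{TEO}$.

(A) An *$\mathcal O$-optimizer* for $U$ is a function $\psi\in P$ such that $\psi(p)$ is an $\mathcal O$-optimal program for $\varphi_p$ whenever $\varphi_p\in U$.

(B) $U\in\mathcal O$-FSOPT if $U$ has an $\mathcal O$-optimizer that takes the same value on all programs of any one member of $U$. If its values on these programs are $\mathcal O$-compression indices, then $U\in\mathcal O$-FSCOMP.

(C) $U\in\mathcal O$-FINOPT if some algorithm, reading $f(0),f(1),\ldots$ for any $f\in U$, stops with an $\mathcal O$-optimal program for $f$. If we only require a program for $f$, we obtain the family FIN.

Notion (A) is the one for which the non-existence theorem [16, Theorem 3.1] holds. Notions (B) and (C) are Zeugmann's finite standardization and finite identification. Clearly $\mathcal O$-FINOPT $\subseteq\mathcal O$-FSOPT.

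## 3. Basic results

For compressed functions, the only obstacle to optimization is the unknown size of a compression index.

**Theorem 3.1.** *For every $\mathcal O\in\mathrm{TEO}$ there are $\mathcal O^*\in\mathrm{GRO}$ and $\psi\in R^2$ with the following property. If $\varphi_p\in R$ has an $\mathcal O$-compression index $i\le b$, then $\psi(p,b)$ is an $\mathcal O^*$-optimal program for $\varphi_p$. If $\mathcal O$ is a function from $R^2$, then so is $\mathcal O^*$.*

If no bound is supplied, one can guess it from $p$. In the following sense the guess is rarely wrong.

**Corollary 3.2.** *Let $\mathcal O$ be sufficiently large, and let $\mathcal O^*$ be as in Theorem 3.1. List the $\mathcal O$-compressed functions as $f_1,f_2,\ldots$ in the order of their least $\mathcal O$-compression indices. For every nondecreasing unbounded $\delta\in R$ there is a class that has an $\mathcal O^*$-optimizer and, for every $N$, omits at most $\delta(N)$ of the functions $f_1,\ldots,f_N$.*

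A bound on a program that is merely optimal does not suffice.

**Theorem 3.3.** *There is an $h\in R^2$ for which no $\mathcal O\in\mathrm{TEO}$ and $\psi\in P^2$ satisfy the following: $\psi(p,b)$ is an $\mathcal O$-optimal program for $\varphi_p$ whenever $\varphi_p\in R_{\{0,1\}}$ has an $h$-optimal program $i\le b$.*

## 4. Main results

We now turn to classes that remain optimizable under every effective transformation.

**Theorem 4.1.** *For every complexity measure there is an infinite class $U\subseteq R_{\{0,1\}}$, with $0^\infty\notin U$, that has the following properties.*

(1) *For every $t\in R$, almost all members of $U$ are $t$-complex. In particular, $U\notin\mathrm{NUM}$.*

(2) *For every $\Theta\in\mathrm{TEO}$ there is an $h\in R^2$ such that*

 (a) *$\Theta(U)\cup\{\Theta(0^\infty)\}$ has an $h$-optimizer, and*

 (b) *$\Theta(U)-\{\Theta(0^\infty)\}\in h$-FINOPT.*

(3) *For $\Theta\in\mathrm{GRO}$, programs for $h$ and for the optimizer in* (a) *can be computed from an index of $\Theta$.*

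One factor $h$ serves for the whole image, although the complexity of the members of $U$ exceeds every recursive bound. This factor is a function, so no look-ahead is involved. We do not claim that the algorithm in (b) can be computed from $\Theta$.

The next statement strengthens the existence of robustly learnable classes outside NUM [7, 9], since the inferred programs are now fastest ones.

**Corollary 4.2.** *Let $U$, $\Theta$ and $h$ be as in Theorem 4.1(2). Then $h$-optimal programs for all members of $\Theta(U)$ can be identified in the limit with at most one mind change.*

Three features of Theorem 4.1 cannot be avoided: the functions have bounded growth, the programs need not be compression indices, and (b) has an exception. Call $V\subseteq R$ *robustly optimal* if for every $\Theta\in\mathrm{TEO}$ there is an $h\in R^2$ such that all members of $\Theta(V)$ have $h$-optimal programs.

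**Theorem 4.3.** *Let $V\subseteq R$.*

(1) *If $V$ is robustly optimal, then some $t\in R$ satisfies $f(x)\le t(x)$ a.e. for every $f\in V$.*

(2) *If $V$ is robustly optimal and all its members are $\mathcal O$-compressed for one $\mathcal O\in\mathrm{TEO}$, then $V\in\mathrm{NUM}$.*

(3) *If $\Theta(V)\in\mathrm{FIN}$ for every $\Theta\in\mathrm{GRO}$, then $V$ is finite.*

Assertion (2) parallels the result on reliable identification in [15]. Assertion (3) is known (cf. [9, 15]) and is included for completeness. Assertion (1) contrasts with [16], where rapidly growing functions have an advantage over predicates. Under the demand of robustness, with factors from $R^2$, arbitrarily rapid growth is impossible, whereas arbitrarily complex predicates remain available.

We also obtain the middle one of the three strict inclusions conjectured at the end of Section 4 of [16].

**Corollary 4.4.** *For all sufficiently large $\mathcal O$ we have $\mathcal O$-FSCOMP $\subset\mathcal O$-FSOPT.*

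The optimizer in Theorem 4.1(2a) may return different programs for the same function. By (2b) this can be avoided if one function is omitted. We leave open whether some class outside NUM has all its images in families $h$-FSOPT without any omission.

## 5. Proofs

We begin with two lemmas that make the arguments independent of the measure. A *procedure* is a recursive map $A:\mathbb N^3\to\mathbb N\cup\{?\}$. It *answers* at $(c,x,s)$ if $A(c,x,s)\ne\,?$.

**Lemma 5.1.** *Let $A$ be a procedure. Let $a\in R$ be such that $\varphi_{a(c)}(x)=A(c,x,s)$ for the least $s$ at which $A$ answers. Then there is an $H\in R^2$, nondecreasing in its second argument, such that $\Phi_{a(c)}(x)\le H(x,s)$ whenever $c\le x$ and $A$ answers at $(c,x,s)$.*

**Proof.** Let $H(x,s)$ be the maximum of $\Phi_{a(c)}(x)$ over those $c\le x$ for which $A$ answers at some $(c,x,s')$ with $s'\le s$. Here and below $\max\emptyset=0$. □

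**Lemma 5.2.** *For each $\mathcal O\in\mathrm{TEO}$ there is an $\widehat{\mathcal O}\in\mathrm{GRO}$ such that, for $\varphi_q,t\in R$, the inequality $\Phi_q(x)\le t(x)$ a.e. implies $\mathcal O(\Phi_q,x)\le\widehat{\mathcal O}(t,x)$ a.e. If $\mathcal O$ is a function from $R^2$, then so is $\widehat{\mathcal O}$.*

**Proof.** By [16, Proposition 5.1] there is an $\mathcal O_1\in\mathrm{GRO}$ with $\mathcal O(\Phi_q,x)=\mathcal O_1(\Phi_q,x)$ a.e. for every $\varphi_q\in R$. Let $\widehat{\mathcal O}(t,x)$ be the maximum of $\mathcal O_1(t',x)$ over all total $t'$ with $t'(y)\le\max\{x,t(y)\}$ for all $y$. By König's Lemma this maximum can be computed from $x$ and any total $t$. For almost all $x$, the function $\Phi_q$ is one of the $t'$.

If $\mathcal O$ is a function $h$, take $\widehat h(x,v)=\max_{w\le v}h(x,w)$ instead. □

Let $W$ be a set of pairs $(i,\tau)$, where $\tau$ is a finite sequence. We say that $f$ *refutes* $i$ if $(i,f[s])\in W$ for some $s$.

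**Lemma 5.3.** *For each $\mathcal O\in\mathrm{TEO}$ there are a recursively enumerable $W$ and an $\mathcal O'\in\mathrm{GRO}$ such that, for every $f\in R$,*

(1) *$f$ refutes none of its $\mathcal O$-compression indices;*

(2) *every $i$ not refuted by $f$ is an $\mathcal O'$-optimal program for $f$.*

*If $\mathcal O$ is a function from $R^2$, then so is $\mathcal O'$.*

**Proof.** The Recursion Theorem with parameters yields programs $q=q(i,j)$ with

$$\varphi_q(x)=\begin{cases}\varphi_j(x)&\text{if }x<s(i,j),\\ \varphi_i(x)&\text{otherwise.}\end{cases}$$

Here $s(i,j)\le\infty$ is the number of steps that a fixed exhaustive search takes to find a $y$ such that $v=\mathcal O(\Phi_q,\max\{i,q,y\})$ is defined and "$\Phi_i(y)\le v$" is false. Put $(i,\tau)$ into $W$ if one of the following holds:

(α) $\varphi_i(y)$ is defined and differs from $\tau(y)$ for some $y<|\tau|$;

(β) for some $j$ we have $s(i,j)=|\tau|$ and $\varphi_j(y)=\tau(y)$ for all $y<|\tau|$.

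Let $i$ be an $\mathcal O$-compression index of $f$, and let $\tau$ be an initial segment of $f$. Then (α) is impossible. Under (β) we would have $\varphi_q=f$, and the $y$ that was found would violate Definition 2.1(B). This proves (1).

Now suppose that $f$ does not refute $i$, and let $\varphi_j=f$. Then $s(i,j)=\infty$ by (β). Hence $\varphi_q=f$, and

$$\Phi_i(y)\le\mathcal O(\Phi_q,\max\{i,q,y\})\quad\text{for all }y.$$

So $\varphi_i$ is total, and it equals $f$ by (α).

Apply Lemma 5.1 to the programs $q(i,j)$, with the procedure that answers once the selected program has complexity at most $s$ on $x$. This gives an $H$, independent of $i$ and $j$, with $\Phi_q(x)\le H(x,\Phi_j(x))$ a.e. Thus (2) holds with $\mathcal O'(t)=\widehat{\mathcal O}(\lambda y\,H(y,t(y)))$. □

**Proof of Theorem 3.1.** Given $p$ and $b$, search for refutations by initial segments of $\varphi_p$. Let $L(s)$ consist of those $i\le b$ for which none has been found after $s$ steps. Set $A(\langle p,b\rangle,x,s)=v$ if $L(s)\neq\emptyset$ and every $i\in L(s)$ satisfies $\Phi_i(x)\le s$ and $\varphi_i(x)=v$. Otherwise $A$ does not answer. Take $a$ and $H$ as in Lemma 5.1, and put $\psi(p,b)=a(\langle p,b\rangle)$.

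Suppose that $f=\varphi_p$ has an $\mathcal O$-compression index at most $b$. This index lies in every $L(s)$, so every answer is correct. For large $s$, the set $L(s)$ is constant and consists of $\mathcal O'$-optimal programs for $f$. Hence an answer is given for every $x$.

If $\varphi_j=f$, then for almost all $x$ there is an answer at $s=\max\{x,\mathcal O'(\Phi_j,x)\}$. It therefore suffices to set

$$\mathcal O^*(t,x)=H(x,\max\{x,\mathcal O'(t,x)\}).\qquad\square$$

**Proof of Corollary 3.2.** Choose a strictly increasing $g\in R$ with $\varphi_{g(m)}=0^m10^\infty$. Suppose that $\mathcal O(t,x)\ge\max\{\Phi_{g(m)}(y)\mid m,y\le x\}$ for all $t\in R$ and all $x$. Then every $g(m)$ is an $\mathcal O$-compression index. Consequently $f_1,\ldots,f_N$ have $\mathcal O$-compression indices at most $g(N)$.

Let $N_p$ be the least number with $\delta(N_p)>p$, and consider $\lambda p\,\psi(p,g(N_p))$. If this function fails on a program $p$ of one of $f_1,\ldots,f_N$, then $N_p<N$, and so $p<\delta(N)$. There are at most $\delta(N)$ such programs. Omit the functions on some program of which it fails. □

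**Proof of Theorem 3.3.** We adapt the diagonalization of [1, 16]. Let $\varphi_{i_0}=0^\infty$. Choose $d\in R$ such that

$$\varphi_{d(p)}(x)=\begin{cases}0&\text{if }\Phi_p(y)\le x\text{ and }\varphi_p(y)=1\text{ for some }y<x,\\ \varphi_p(x)&\text{otherwise.}\end{cases}$$

Let $t(x)$ be the maximum of $\Phi_{i_0}(x)$ and of those $\Phi_{d(p)}(x)$, $p\le x$, for which the first case applies. Set $h(x,v)=t(x)$. If $\varphi_p$ is a predicate taking the value 1 at most once, then $i_0$ or $d(p)$ computes it with complexity at most $t$ a.e. That program is $h$-optimal.

Suppose that $\mathcal O$ and $\psi$ exist. By the Recursion Theorem there is a total predicate $\varphi_p$ that takes the value 1 exactly at the least $x$, if there is one, such that

- $q=\psi(p,\max\{i_0,d(p)\})$ is computed within $x$ steps, and
- $\Phi_q(x)\le\widehat{\mathcal O}(t,x)$ and $\varphi_q(x)=0$.

Then $q$ is defined and is an $\mathcal O$-optimal program for $\varphi_p$. By Lemma 5.2 such an $x$ exists. At the least one we get $\varphi_q(x)=0\ne\varphi_p(x)$, a contradiction. □

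The proof of Theorem 4.1 needs some preparation. Let $M_0,M_1,\ldots$ enumerate the oracle machines. For a binary string $\sigma$ and $x<|\sigma|$, let $M_k(\sigma,x)$ be the output of $M_k$ on $x$ with oracle $\sigma$, provided it halts within $|\sigma|$ steps and queries only positions below $|\sigma|$. In all other cases $M_k(\sigma,x)$ is undefined. By convention, $M_0(\sigma,x)=\sigma(x)$ for all $x<|\sigma|$. For an infinite binary sequence $\alpha$, we write $M_k(\alpha)$ for the function computed with oracle $\alpha$.

Let $u_k(x)$ be the least $s$ such that $M_k(\sigma,y)$ is defined for all $y\le x$ and all $\sigma$ of length $s$. The relation "$u_k(x)\le s$" is decidable. Where defined, $u_k$ is nondecreasing and $u_k(x)>x$.

Call $k$ *tame* if $M_k(\alpha)$ is total for every binary sequence $\alpha$. Then $u_k\in R$ by König's Lemma. From an index of $\Theta\in\mathrm{GRO}$ one can compute a tame $k$ such that $M_k$ and $\Theta$ agree on all binary sequences.

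The following sets of binary strings will be called *tests*:

$$C_{j,k}=\{\sigma\mid\exists x\,[u_k(x)\le|\sigma|,\ \Phi_j(x)\le|\sigma|,\ M_k(\sigma,x)\ne\varphi_j(x)]\},$$

$$D_k=\{\sigma\mid\exists x\,[u_k(x)\le|\sigma|,\ M_k(\sigma,x)\ne M_k(0^{|\sigma|},x)]\}.$$

They are uniformly decidable and closed under extension. List them effectively as $Q_0,Q_1,\ldots$. A sequence *meets* a test if one of its initial segments belongs to it. A string *enters* a test if it belongs to it and no proper initial segment does. For tame $k$ and $\varphi_j\in R$ we have

$$\alpha\text{ meets }C_{j,k}\iff M_k(\alpha)\ne\varphi_j.\tag{$*$}$$

The next lemma supplies the candidates. It is essential that (1) holds for partial $\varphi_e$ too, since the optimizer cannot recognize the total ones. A *change point* of $\alpha$ is a $y>0$ with $\alpha(y)\ne\alpha(y-1)$.

**Lemma 5.4.** *There are sets $T_{e,n}(s)\subseteq\{0,1\}^s$, computable from $e,n,s$, and finite sets $B_{e,n}$ of infinite binary sequences, with the following properties.*

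(1) *Let $Q$ be a test and $r\in\mathbb N$. For almost all $s$, every $\sigma\in T_{e,n}(s)\cap Q$ shares its first $r$ bits with some $\alpha\in B_{e,n}$ that meets $Q$.*

(2) *If $\varphi_e\in R$, then $B_{e,n}$ has a single member $f_{e,n}$. It begins with $0^n$, a program for it can be computed from $e$ and $n$, and $f_{e,n}[s]\in T_{e,n}(s)$ for all $s$.*

(3) *If $\varphi_e\in R$ is nondecreasing, then $f_{e,n}$ is $\varphi_e$-complex, and any two of its change points $y<y'$ satisfy $y'>\varphi_e(y)$.*

**Proof.** We drop the subscripts $e,n$. Put

$$x_0=n,\qquad x_{i+1}=1+x_i+\varphi_e(x_i)+\Phi_e(x_i),$$

where undefined terms count as $\infty$. The terms below any given bound can be computed. *Block $i$* is the interval $[x_i,x_{i+1})$. We shall choose a bit $b_i$ whenever $x_{i+2}$ is finite.

Let $T(s)$ consist of the binary strings of length $s$ that vanish below $n$, are constant on each block, and have the value $b_i$ on block $i$ whenever $x_{i+2}<s$. Thus $T(x_{i+2})$ depends only on $b_0,\ldots,b_{i-1}$. It has four members, since blocks $i$ and $i+1$ are free.

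*Step $i$* (performed if $x_{i+2}<\infty$). Call $m$ *undecided* if some but not all members of $T(x_{i+2})$ belong to $Q_m$. If no $m\le i$ is undecided, put $b_i=0$. Otherwise treat the least such $m$ as follows. Among all initial segments of members of $T(x_{i+2})$, choose a shortest string $\rho\in Q_m$. Choose $\sigma\in T(x_{i+2})$ extending $\rho$, and put $b_i=\sigma(x_i)$. Ties are broken lexicographically.

*Case 1: Only finitely many $x_i$ are finite.* Let $B$ consist of the infinite binary sequences that vanish below $n$, are constant on each block, and respect all chosen bits. There are at most four. For large $s$, the members of $T(s)$ are initial segments of members of $B$. This gives (1).

*Case 2: All $x_i$ are finite.* This is the case whenever $\varphi_e\in R$. Let $f$ vanish below $n$ and have the value $b_i$ on block $i$, and put $B=\{f\}$. Then (2) is clear. Moreover, for each $r$ and almost all $s$, all members of $T(s)$ extend $f[r]$.

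We show by induction that each $m$ is undecided at only finitely many steps. Suppose that $m$ is undecided at a step $i\ge m$, and that no smaller number is undecided at any step from $i$ on. Then $m$ is treated at step $i$. The chosen string $\rho$ has length at most $x_{i+2}$ and extends to a member of $T(x_{i+3})$.

At step $i+1$ there are two possibilities. Either all of $T(x_{i+3})$ lies in $Q_m$, or $m$ is treated again, with a string $\rho'$ of length at most $|\rho|\le x_{i+2}$. In the latter event $\rho'$ involves only blocks $0,\ldots,i+1$, so it is an initial segment of $f$. In both events $f$ meets $Q_m$. Hence $T(s)\subseteq Q_m$ for large $s$, which completes the induction.

If $f$ meets $Q_m$, then (1) holds for $Q_m$. If it does not, then $T(x_{i+2})\cap Q_m=\emptyset$ for almost all $i$, because $m$ is eventually not undecided. For $x_{i+1}<s\le x_{i+2}$, every member of $T(s)$ extends to a member of $T(x_{i+2})$. Thus $T(s)\cap Q_m=\emptyset$ for almost all $s$, and (1) holds again.

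It remains to prove (3). All change points are among the $x_i$, which gives the assertion about them. Let $\varphi_j=f$, and let $x$ lie in block $i$. Some member of $T(x_{i+2})$ differs from $f$ at $x$. If $\Phi_j(x)\le x_{i+2}$, this member belongs to $C_{j,0}$. Since $f$ does not meet $C_{j,0}$, by (1) this happens for only finitely many $i$. So for almost all $x$,

$$\Phi_j(x)>x_{i+2}>\varphi_e(x_{i+1})\ge\varphi_e(x).\qquad\square$$

**Proof of Theorem 4.1.** We select one value of $n$ for each $e$ by means of movable markers $0,1,2,\ldots$. Initially no marker is placed. Suppose that marker $e$ is at position $n$ when stage $s$ begins. It *signals* at stage $s$ if some member of $T_{e,n}(s)$ enters some $D_k$ with $k\le e$.

*Stage $s$.*

(i) If some marker signals, remove all markers whose numbers exceed that of the least signalling one.

(ii) Remove every marker $e$ such that $0^s$ enters $C_{p,k}$ for some $p,k\le e$.

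(iii) Place the least absent marker at position $s+1$.

Only finitely many markers are present at any time, so the construction is effective.

**Claim 1.** *Every marker $e$ reaches a final position $n_e$.*

A marker $e$ resting at $n$ signals only finitely often. To see this, fix $k\le e$. Choose $r$ such that $\alpha[r]\in D_k$ for every $\alpha\in B_{e,n}$ that meets $D_k$. By Lemma 5.4(1), for large $s$ every member of $T_{e,n}(s)\cap D_k$ has a proper initial segment in $D_k$, and so does not enter $D_k$.

By induction on $e$, rule (i) therefore removes marker $e$ only finitely often. Rule (ii) removes it at most once for each pair $p,k\le e$. Once the smaller markers have settled, rule (iii) places it whenever it is absent. This proves Claim 1.

The numbers $n_e$ are pairwise distinct. At the beginning of every stage $s\ge n_e$ marker $e$ is at $n_e$, and it survives that stage. For $\varphi_e\in R$ put $F_e=f_{e,n_e}$.

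Choose indices $e_0<e_1<\cdots$ such that $\varphi_{e_m}$ is total, nondecreasing, and everywhere at least as large as each total $\varphi_i$ with $i\le m$. This choice need not be effective. Let

$$E=\{e_0,e_1,\ldots\},\qquad U=\{F_e\mid e\in E\}-\{0^\infty\}.$$

For every $t\in R$, Lemma 5.4(3) shows that $F_e$ is $t$-complex for almost all $e\in E$. No recursive function is $t$-complex for all $t$. Hence $U$ is infinite, and assertion (1) holds.

Next we define the optimizer. Given $k$ and $p$, the *candidates at stage $s$* are the following strings:

- the string $0^s$;
- the members of $T_{e,n}(s)$, for each marker $e<\max\{p,k\}$ that is at a position $n$ when stage $s$ begins.

Let $L(s)$ be the set of candidates that do not belong to $C_{p,k}$. Set $A(\langle k,p\rangle,x,s)=v$ if

$$u_k(x)\le s,\qquad L(s)\ne\emptyset,\qquad M_k(\sigma,x)=v\ \text{ for all }\sigma\in L(s).$$

Otherwise $A$ does not answer. Take $a$ and $H$ as in Lemma 5.1. For tame $k$ put

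$$\psi_k(p)=a(\langle k,p\rangle),\qquad h_k(x,v)=H(x,\max\{u_k(x),v\}),\qquad z_k=M_k(0^\infty).$$

**Claim 2.** *If $k$ is tame, then $\psi_k$ is an $h_k$-optimizer for $M_k(U)\cup\{z_k\}$.*

Let $g=\varphi_p$ belong to this class. We first find an $\alpha$ with $M_k(\alpha)=g$ and $\alpha[s]\in L(s)$ for all $s$. By $(*)$, no initial segment of a sequence with image $g$ lies in $C_{p,k}$. So we only need every $\alpha[s]$ to be a candidate.

If $g=z_k$, take $\alpha=0^\infty$. Otherwise $g=M_k(F_e)$ for some $e\in E$, and by $(*)$ some string $0^r$ enters $C_{p,k}$. Since $F_e$ begins with $0^{n_e}$ and does not meet $C_{p,k}$, we have $r>n_e$. Marker $e$ survives rule (ii) at stage $r$, so $e<\max\{p,k\}$. Now $F_e[s]=0^s$ for $s<n_e$, and $F_e[s]\in T_{e,n_e}(s)$ for $s\ge n_e$. Hence we may take $\alpha=F_e$.

It follows that $L(s)$ is never empty and that every answer on $x$ equals $g(x)$. If $s\ge\max\{u_k(x),\Phi_p(x)\}$, then every string of length $s$ outside $C_{p,k}$ yields $g(x)$, so an answer is given. Thus $\psi_k(p)$ is a program for $g$.

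Now let $j$ be any program for $g$. We show that

$$L(s)\cap C_{j,k}=\emptyset\quad\text{for almost all }s.\tag{$**$}$$

Let $B$ be the finite set consisting of $0^\infty$ and the members of all $B_{e,n_e}$ with $e<\max\{p,k\}$. By $(*)$, a sequence meets $C_{j,k}$ iff it meets $C_{p,k}$. So we can choose $r$ such that $\beta[r]\in C_{p,k}$ for every $\beta\in B$ that meets $C_{j,k}$.

For large $s$, all markers $e<\max\{p,k\}$ are in their final positions. Moreover, every candidate in $C_{j,k}$ then extends one of these strings $\beta[r]$. This is immediate for $0^s$ and follows from Lemma 5.4(1) for the other candidates. Such a candidate belongs to $C_{p,k}$, and hence not to $L(s)$. This proves $(**)$.

For $s=\max\{u_k(x),\Phi_j(x)\}$ we have $s>x$. So for almost all $x$, $(**)$ applies to this $s$ and shows that $M_k(\sigma,x)=\varphi_j(x)$ for every $\sigma\in L(s)$. Thus $A$ answers at $s$, and Lemma 5.1 gives

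$$\Phi_{\psi_k(p)}(x)\le h_k(x,\Phi_j(x))\quad\text{a.e.}$$

This proves Claim 2.

**Claim 3.** *If $k$ is tame, then $M_k(U)-\{z_k\}\in h_k$-FINOPT.*

First let $g=M_k(F_e)\ne z_k$, where $e\in E$ and $e\ge k$. Let $x$ be the least argument with $g(x)\ne z_k(x)$, and put $s=u_k(x)$. Since $u_k$ is nondecreasing, $F_e[s]$ enters $D_k$. Since $0^s\notin D_k$, we have $s>n_e$. So marker $e$ is in its final position and signals at stage $s$. No smaller marker signals at that stage, for otherwise marker $e$ would be removed.

The algorithm therefore reads $g$ until it finds $x$, and runs the marker construction up to stage $u_k(x)$. The least signalling marker and its position are $e$ and $n_e$. From these it computes a program $p$ for $M_k(f_{e,n_e})=g$ and outputs $\psi_k(p)$.

There remain finitely many functions $g\ne z_k$, arising from indices $e<k$. The function $M_k(F_{e'})$ agrees with $z_k$ on $0,\ldots,x$ as soon as $n_{e'}\ge u_k(x)$. Hence only finitely many members of $M_k(U)$ agree with such a $g$ up to and including its first difference from $z_k$. So $g$ has an initial segment shared by no other member of $M_k(U)$. Supply the algorithm with a finite table of these segments and of $h_k$-optimal programs for the corresponding functions, and let it consult the table first. This proves Claim 3.

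Claims 2 and 3 establish assertion (2) for general recursive operators. Since $\psi_k$ and $h_k$ are given uniformly in $k$, assertion (3) holds as well. The last claim extends (2) to TEO.

**Claim 4.** *Every $\Theta\in\mathrm{TEO}$ agrees on $U\cup\{0^\infty\}$ with a tame machine.*

By the Myhill–Shepherdson Theorem (cf. [14]), every effective operator is the restriction of a recursive operator. So some $M_k$, not necessarily tame, agrees with $\Theta$ on $R_{\{0,1\}}$.

For a nonempty binary string $\sigma$, let $\sigma^+$ be the sequence obtained by repeating its last bit forever. Let $v(y)$ be the least $s>y$ such that $M_k(\sigma^+[s],x)$ is defined for all $x\le y$ and all $\sigma$ of length $y+1$. Since every $\sigma^+$ is recursive, $v\in R$. Also, $v$ is nondecreasing.

For almost all $e\in E$ we have $\varphi_e\ge v$ everywhere. Fix such an $e$ and an argument $x$. Let $y$ be the least change point of $F_e$ with $x<y<v(x)$, or let $y=x$ if there is none. In either case $F_e$ has no change point strictly between $y$ and $v(y)$; in the first case this follows from Lemma 5.4(3). Thus $F_e[v(y)]$ is an initial segment of $(F_e[y+1])^+$, and $M_k(F_e[v(y)],x)$ is defined. Furthermore, $v(y)\le v(v(x))$.

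The finitely many remaining members of $U\cup\{0^\infty\}$ are recursive. So we can enlarge $\lambda x\,v(v(x))$ to a function $w\in R$ such that $M_k(\alpha[w(x)],x)$ is defined for all $x$ and all $\alpha\in U\cup\{0^\infty\}$. The machine that returns this value when it is defined, and 0 otherwise, is tame. This proves Claim 4 and the theorem. □

**Proof of Corollary 4.2.** Conjecture a fixed $h$-optimal program for $\Theta(0^\infty)$. If the input differs from this function, run the algorithm of Theorem 4.1(2b), and change to its output when it stops. □

**Proof of Theorem 4.3.** (1) Define $\Theta\in\mathrm{GRO}$ by

$$\Theta(f,\langle i,y\rangle)=\begin{cases}1&\text{if }\Phi_i(\langle i,y\rangle)\le f(y)\text{ and }\varphi_i(\langle i,y\rangle)=0,\\0&\text{otherwise.}\end{cases}$$

Let $h\in R^2$ be a factor for $\Theta(V)$. Let $f\in V$, and let $i$ be an $h$-optimal program for $\Theta(f)$. Since $\varphi_i=\Theta(f)$, for every $y$ we must have $\Phi_i(\langle i,y\rangle)>f(y)$ and $\varphi_i(\langle i,y\rangle)=0$.

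Choose $c\in R$ such that, for every $m$, the function $\varphi_{c(m)}$ is 0 on all arguments $\langle m,y\rangle$ and agrees with $\varphi_m$ elsewhere. Then $c(i)$ also computes $\Theta(f)$. For almost all $y$ we obtain

$$f(y)<\Phi_i(\langle i,y\rangle)\le\max_{m\le y}h\bigl(\langle m,y\rangle,\Phi_{c(m)}(\langle m,y\rangle)\bigr).$$

The right-hand side is a recursive function of $y$ that does not depend on $f$.

(2) Take $W$ from Lemma 5.3. Let $\Gamma(f,x)$ be the least $s$ such that $f[s]$ is defined and each $i\le x$ satisfies one of the following:

- $\Phi_i(x)\le s$;
- some pair $(i,f[r])$ with $r\le s$ is enumerated into $W$ within $s$ steps.

This defines a recursive operator, which belongs to TEO by Lemma 5.3(2). Since TEO is closed under composition, $\Gamma(V)$ is robustly optimal. By (1), some $t\in R$ bounds all its members a.e. If $i$ is an $\mathcal O$-compression index of $f\in V$, then $f$ does not refute $i$. Hence $\Phi_i(x)\le\Gamma(f,x)\le t(x)$ a.e., and $V\in\mathrm{NUM}$.

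(3) Suppose that $V$ is infinite. By hypothesis some algorithm $S$ finitely identifies $V$. Fix $f_0\in V$, and let $\tau_0$ be the segment of $f_0$ that $S$ reads. Put $\Theta(f,x)=1$ if $x$ codes a pair $(\tau,s)$ with $\tau\ne\tau_0$ such that $S$, on input $f$, stops after exactly $s$ steps having read exactly $\tau$. Otherwise put $\Theta(f,x)=0$.

Then $\Theta\in\mathrm{GRO}$, and $\Theta(V)$ consists of $0^\infty$ and infinitely many functions $0^x10^\infty$. No initial segment distinguishes $0^\infty$ from all of these, so $\Theta(V)\notin\mathrm{FIN}$. □

**Proof of Corollary 4.4.** The inclusion holds because compression indices are optimal. Theorem 4.1(2b), applied to the identity operator, gives $U\in h$-FINOPT for some $h\in R^2$. Hence $U\in\mathcal O$-FSOPT for all sufficiently large $\mathcal O$. But $U$ is robustly optimal and not in NUM. By Theorem 4.3(2), it does not belong to $\mathcal O$-FSCOMP for any $\mathcal O\in\mathrm{TEO}$. □
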